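# Spectral correlations in the crossover from Poisson to GUE statistics: an elementary proof of the large-λ formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reconsider the sum of a GUE matrix and a diagonal matrix whose independent entries have a uniformly Hölder continuous density. The unfolded two-point function is obtained as a weak limit for infinite level number at fixed transition parameter $\lambda$. Its form factor is one Bessel function plus the integral of that function over the coupling. From this we prove the formula of Guhr and Müller-Groeling for $\lambda\ge1$, with error $O(\lambda^{-4}+r^2\lambda^{-6})$ at energy separation $r$. One explicit additional term reduces the error to $O(\lambda^{-4})$ for all $r$, and it cannot be omitted when $r$ is of order $\lambda^2$. Neither supersymmetry nor a complex saddle point approximation is needed. Dawson's integral for small $\lambda$ and the local level density for finite level number follow as by-products.

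## I. Introduction

The levels of a regular quantum system are typically uncorrelated, while those of a chaotic one repel each other. The simplest ensemble connecting the two situations, a random diagonal matrix with a Gaussian perturbation, goes back to Rosenzweig and Porter [2]. It has served as an effective Hamiltonian in nuclear and condensed matter physics, and more recently as a model of extended but non-ergodic states [3]. In all these applications one wants to know at which energy separation $r$, in units of the mean level spacing, the chaotic correlations are lost.

For broken time-reversal invariance, Guhr and Müller-Groeling [1] answered this question with a closed formula for the two-point function $X_2(r,\lambda)$ at large transition parameter $\lambda$. It shows that the GUE oscillations are damped on the scale $r\sim\lambda$. Their derivation starts from a supersymmetric integral representation and applies a two-dimensional saddle point approximation, which was taken to hold for all $r$. Kunz and Shapiro [4] and Frahm, Guhr and Müller-Groeling [5] later observed that the range of $r$ has to be restricted.

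Our aim is a short proof that starts from the matrix ensemble and determines the error of the formula for every $r$. We assume a uniformly Hölder continuous density of the diagonal entries, and we take the weak limit of infinite level number at fixed $\lambda$. For $\lambda\ge 1$, the formula then differs from $X_2$ by an explicit bounded function of $r/\lambda^2$ divided by $\lambda^2$, up to $O(\lambda^{-4})$. It is therefore correct through order $\lambda^{-2}$ for $r\ll\lambda^2$. The corresponding statement for all $r$ is false unless this term is added.

In Sec. II we define the model, comment on earlier work and compute the form factor. The two limiting regimes are treated in Sec. III, with the main result in Eq. (3.11). Sec. IV contains the local level density, and Sec. V a summary.

## II. Model and Exact Form Factor

After fixing the ensemble in Sec. II A and reviewing earlier approaches in Sec. II B, we perform the two averages in Secs. II C and II D. The remaining residue is evaluated in Sec. II E.

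### A. The ensemble

We work on the unfolded scale from the outset. Let

$$H=\operatorname{diag}(a_1,\dots,a_N)+V,\tag{2.1}$$

where the Hermitean matrix $V$ has density proportional to $\exp(-\operatorname{tr}V^2/\lambda^2)$. The $a_n$ are independent of $V$ and of each other, with density $p(a/N)/N$. Here $p$ is any probability density with $p(0)=1$ and $|p(x)-p(y)|\le\text{const}\,|x-y|^\delta$ for some $\delta>0$. This is the Hamiltonian $H^{(0)}+\alpha H^{(1)}$ of Ref. 1, with energies measured from a point of positive level density in units of the local level spacing $D$, and with $\lambda=\alpha/D$.

Our test functions are $f(x)=\int\hat f(t)e^{itx}dt$ with $\hat f$ smooth and compactly supported. The two-point function of the eigenvalues $x_j$ is the bounded continuous function defined by

$$\lim_{N\to\infty}\mathbb E\sum_{j\ne l}f_1(x_j)f_2(x_l)=\iint f_1(x)f_2(y)\,X_2(x-y,\lambda)\,dx\,dy .\tag{2.2}$$

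Its existence is part of what we prove. We abbreviate

$$\sigma=\lambda^2/2,\qquad g=2\pi^2\lambda^2,\qquad k=2\pi r .$$

### B. On earlier computations

Exact double integrals for $X_2$ were given by Pandey [6] and, by supersymmetry, by Guhr [7]. The latter is the input of Refs. 1 and 5. In Ref. 5 it is rearranged by contour shifts and expanded at fixed $r/\lambda^2$, which yields the Lorentzian that we recover below.

The work closest to ours is Ref. 4. Following Brézin and Hikami [8], Kunz and Shapiro write the GUE average as a contour integral and obtain the form factor in terms of Bessel functions. They resum it into a Bessel series, a new contour integral, and finally Pandey's double integral. From there they state a large-$\lambda$ expansion with uniform remainder $O(\lambda^{-5/2})$.

Secs. II C and II D follow their strategy, with nested contours borrowed from Borodin and Corwin [9]. Nesting removes the lower bound on the Fourier variables needed in Ref. 4, so that the limit $N\to\infty$ becomes dominated convergence. The main simplification comes afterwards. One derivative with respect to the coupling replaces the resummations and leaves only a real one-dimensional Gaussian approximation. This derivative is related to the auxiliary parameter used in Ref. 1 to remove a singularity of the integrand.

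### C. The GUE average

Let $\langle\cdot\rangle$ be the average over $V$ at fixed distinct $a_n$, and let $\Delta(a)=\prod_{j<l}(a_j-a_l)$. A symmetric polynomial $F$ of the eigenvalues is a polynomial in the matrix entries. Hence $\langle F\rangle=e^{\sigma\nabla^2/2}F$, where $\nabla^2$ is the Laplacian for the norm $(\operatorname{tr}H^2)^{1/2}$. As in Dyson's work [10], second-order perturbation theory gives

$$\nabla^2F=\sum_j\partial_j^2F+2\sum_{j\ne l}\frac{\partial_jF}{a_j-a_l}=\frac1\Delta\sum_j\partial_j^2(\Delta F),$$

where the last step uses $\sum_j\partial_j^2\Delta=0$. Consequently

$$\Delta(a)\langle F\rangle(a)=\mathbb E_\xi\,(\Delta F)(a+\xi),$$

with independent centered Gaussians $\xi_j$ of variance $\sigma$. By Taylor expansion and dominated convergence, this also holds for products of traces $\operatorname{tr}e^{itH}$. The right side defines $\langle F\rangle$ for complex $a$ as well.

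Put $\tau=i\sigma t$. Completing the square in $\xi_j$ shows that a factor $e^{it\xi_j}$ shifts $a_j$ by $\tau$. With $e_j$ the $j$-th unit vector, this gives

$$\langle F\operatorname{tr}e^{itH}\rangle(a)=e^{-\sigma t^2/2}\sum_je^{ita_j}\prod_{l\ne j}\Big(1+\frac{\tau}{a_j-a_l}\Big)\,\langle F\rangle(a+\tau e_j).\tag{2.3}$$

For $F=1$ the right side is a sum of residues at the $a_j$,

$$\langle\operatorname{tr}e^{itH}\rangle=e^{-\sigma t^2/2}\oint\frac{dz}{2\pi i}\,e^{itz}\,\frac{B-1}{\tau},\qquad B=\prod_l\Big(1+\frac\tau{z-a_l}\Big).\tag{2.4}$$

Now apply (2.3) with $t'$ in place of $t$ and $F=\operatorname{tr}e^{itH}$. Primes refer to $t'$ and $z'$, and $w=z-z'$. Shifting $a_j$ by $\tau'$ multiplies $B$ by $1+\tau\tau'/[(w+\tau)(w-\tau')]$, evaluated at $z'=a_j$. Writing the sum over $j$ as residues in $z'$, we obtain

$$\langle\operatorname{tr}e^{itH}\operatorname{tr}e^{it'H}\rangle=e^{-\sigma(t^2+t'^2)/2}\oint\!\!\oint\frac{dz\,dz'}{(2\pi i)^2}\,e^{itz+it'z'}\left[\frac{(B-1)(B'-1)}{\tau\tau'}+\frac{BB'}{(w+\tau)(w-\tau')}\right].\tag{2.5}$$

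The $z'$ contour encloses the $a_j$, and the $z$ contour encloses it at a distance larger than $|\tau|$ and $|\tau'|$. The subtracted constants integrate to zero.

### D. The Poisson average

Let $\hat f_1,\hat f_2$ be supported in $(-T,T)$, and integrate (2.5) against $\hat f_1(t)\hat f_2(t')$. We use rectangles with horizontal sides $\operatorname{Im}z'=\pm1$ and $\operatorname{Im}z=\pm(2+2\sigma T)$, separated everywhere by at least $1+2\sigma T$.

One estimate justifies the limits that follow. Suppose the bracket is holomorphic in $t,t'$ and bounded by a constant for $|t|,|t'|\le2T$. By Cauchy's inequalities and two integrations by parts in each variable, the integral over $t,t'$ is then

$$O\big((1+|z|)^{-2}(1+|z'|)^{-2}\big).\tag{2.6}$$

The analogous estimate applies to (2.4). For fixed $N$ we may therefore open each rectangle into two horizontal lines and average over the $a_n$ under the integrals.

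Let $G(\zeta)=\int p(y)\,dy/(\zeta-y)$, and set $M=G(z/N)$ and $M'=G(z'/N)$. Independence and partial fractions give

$$\mathbb E\,BB'=\Big(1+\frac LN\Big)^N,\qquad L=\tau M+\tau'M'-\tau\tau'\,\frac{M-M'}{w}.$$

Since $p$ is integrable and uniformly Hölder continuous, $G$ is bounded off the real axis. By the Sokhotski–Plemelj formula, $M\to M_0\mp i\pi$ for $\pm\operatorname{Im}z>0$, with a real constant $M_0$.

For the covariance of $\operatorname{tr}f_1(H)$ and $\operatorname{tr}f_2(H)$, the bracket in (2.5) is replaced by

$$\frac{\mathbb EBB'-\mathbb EB\,\mathbb EB'}{\tau\tau'}+\frac{\mathbb EBB'}{(w+\tau)(w-\tau')} .$$

This expression is holomorphic in $t,t'$. It is bounded uniformly in $N,z,z'$ on $|t|=|t'|=2T$, and hence inside by the maximum principle. By (2.6) and dominated convergence we may pass to its limit

$$\Psi=\frac{Z-e^{\tau M+\tau'M'}}{\tau\tau'}+\frac{Z}{(w+\tau)(w-\tau')},\qquad Z=e^L,$$

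where $M$ and $M'$ now denote the constant boundary values.

In (2.4) the same argument replaces $B$ by $e^{\tau M}$. Integration along the two lines then sets $t=0$ by Fourier inversion. As $M$ jumps by $2\pi i$ across the real axis, we get

$$\lim\mathbb E\operatorname{tr}f(H)=2\pi\hat f(0)=\int f(x)\,dx .\tag{2.7}$$

Similarly, on each of the four pairs of lines $\Psi$ depends on $z,z'$ only through $w$. Integration over $z'$ at fixed $w$ therefore sets $t'=-t$:

$$\lim\operatorname{Cov}=2\pi\int\hat f_1(t)\hat f_2(-t)\,K\,dt,\qquad K=e^{-\sigma t^2}\sum\pm\int\frac{dw}{(2\pi i)^2}\,e^{itw}\,\Psi\big|_{t'=-t}.\tag{2.8}$$

The sign is plus if $z$ and $z'$ lie on the same side of the real axis, and minus otherwise. The $t$ and $w$ integrals could be interchanged because $\Psi=c(t)/w+O(w^{-2})$ with bounded $c$, so that the symmetrically truncated $w$ integrals converge boundedly.

### E. The form factor

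Complex conjugation maps $t$ to $-t$ in (2.8), and $K$ will turn out to be real. It thus suffices to take $t=2\pi u>0$ and close the $w$ contours upwards. Only the two terms with $z$ on the lower line enclose the singularities $w=0,-\tau$:

- If $z'$ is also on the lower line, then $M=M'$ and $\Psi=(w+\tau)^{-2}$.
- If $z'$ is on the upper line, then $M-M'=2\pi i$ and $Z=\exp[2\pi i\tau(w+\tau)/w]$.

Substitute $s=2\pi i(w+\tau)$ and $\mu=2\pi\sigma t=gu$. The term of $\Psi$ that is constant in $w$ has no residue, and we are left with

$$K(u)=\oint\frac{ds}{2\pi i}\,e^{us}\left[\frac Z{\mu^2}+\frac{1-Z}{s^2}\right],\qquad Z=\exp\Big(-\frac{\mu s}{s+\mu}\Big),\tag{2.9}$$

taken over a large circle. Expanding $Z=e^{-\mu}e^{\mu^2/(s+\mu)}$ shows that the first term equals

$$J_g(u)=e^{-gu(1+u)}\sum_{n\ge0}\frac{(g^2u^3)^n}{n!\,(n+1)!}=e^{-gu(1+u)}\,\frac{2I_1(y)}{y},\qquad y=2gu^{3/2}.\tag{2.10}$$

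The second term needs no separate evaluation. It vanishes at $\mu=0$, and

$$\partial_\mu\frac{1-Z}{s^2}=\frac{Z}{(s+\mu)^2}=-\partial_s\frac Z{\mu^2}.$$

After an integration by parts, its derivative with respect to $g$ is therefore $u^2J_g(u)$.

Termwise integration of (2.10) produces the generating series of the Catalan numbers,

$$u^2\int_0^\infty J_\gamma(u)\,d\gamma=\frac u{1+u}\sum_{n\ge0}\frac{(2n)!}{n!\,(n+1)!}\,\frac{u^n}{(1+u)^{2n}}=\min(u,1).$$

We arrive at

$$K(u)=J_g(u)+u^2\!\int_0^gJ_\gamma(u)\,d\gamma=\min(u,1)+J_g(u)-u^2\!\int_g^\infty J_\gamma(u)\,d\gamma .\tag{2.11}$$

Comparison of power series gives $1\le2I_1(y)/y\le\cosh y$, so that

$$0\le J_g(u)\le e^{-gq(u)},\qquad q(u)=(u-\sqrt u)^2 .\tag{2.12}$$

In particular, $K-1$ is integrable. Finally, the expectation in (2.2) is the covariance, plus the product of the means, minus $\mathbb E\operatorname{tr}(f_1f_2)(H)$. By (2.7) and (2.8), the limit exists for every $\lambda>0$, and

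$$X_2(r,\lambda)=1+2\int_0^\infty\big(K(u)-1\big)\cos ku\,du .\tag{2.13}$$

Inserting Poisson's integral for $I_1$ into (2.11) gives back the double integral of Refs. 4 and 6. We will not need that form.

## III. The Two Limiting Regimes

By (2.13), an approximation of $K$ in the $L^1$ norm $\|\cdot\|$ on $(0,\infty)$ is an approximation of $X_2$ that is uniform in $r$. All implied constants in this section are absolute.

### A. Small λ

This subsection is independent of the main result. Let $\lambda\le1$. For $u\ge16$ and $x=\gamma u^2$, the series (2.10) gives

$$J_\gamma(u)=e^{-x}\Big[1+\frac{x^2/2-x}{u}\Big]+O\big(u^{-2}x\,e^{-x/3}\big).$$

Insert this into the first form of (2.11) if $gu^2\le1$, and into the second otherwise. In both cases

$$K-1=-gu\,e^{-gu^2}+O\big(g\,e^{-gu^2/4}\big).$$

For $u\le16$, both $K-1$ and $gu\,e^{-gu^2}$ are $O(g)$. The total error thus has norm $O(\sqrt g)$. An integration by parts in (2.13) gives the known perturbative result [11], Dawson's integral, with a uniform error bound:

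$$X_2(r,\lambda)=\frac r\lambda\int_0^\infty e^{-\eta^2/2}\sin\frac{r\eta}\lambda\,d\eta+O(\lambda).\tag{3.1}$$

### B. Large λ

Let $\lambda\ge1$ and $r>0$. By (2.12), $J_g$ is concentrated near $u=0$ and $u=1$. The first peak dominates $J_g$ itself, and the second dominates $u^2J_g$.

For $u\le1/4$ we have $q\ge u/4$. Together with $\cosh y-1\le y^2e^y$, this gives

$$|J_g-e^{-gu}|\le(4g^2u^3+gu^2)\,e^{-gu/4},\qquad u^2J_g\le u^2e^{-gu/4}.$$

These bounds integrate to $O(g^{-2})$ and $O(g^{-3})$, respectively.

For $u\ge1/4$, the standard formula $I_1(y)=e^y(2\pi y)^{-1/2}(1+O(1/y))$ [12] yields

$$u^2J_g=\frac{u^{-1/4}\,e^{-gq}}{\sqrt{4\pi g^3}}\,\big(1+O(1/g)\big).$$

Put $v=u-1$, so that $q=v^2u/(1+\sqrt u)^2$. Throughout this range,

$$q\ge\frac{v^2}9,\qquad q=\frac{v^2}4+\frac{v^3}8+O(v^4),\qquad u^{-1/4}=1-\frac v4+O(v^2).$$

By Taylor's formula, $u^2J_g$ therefore differs from

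$$P_g=\frac{e^{-gv^2/4}}{\sqrt{4\pi g^3}}\Big(1-\frac v4-\frac{gv^3}8\Big)\tag{3.2}$$

by $O\big(g^{-3/2}(g^{-1}+v^2+gv^4+g^2v^6)\,e^{-gv^2/9}\big)$, which integrates to $O(g^{-3})$. It also follows that $J_g\le16u^2J_g$ has integral $O(g^{-2})$ over this range.

The integrals of $e^{-gu}$ over $u>1/4$ and of $|P_g|$ over $-\infty<u<1/4$ are exponentially small. Altogether,

$$\|J_g-e^{-gu}\|=O(g^{-2}),\qquad\|u^2J_g-P_g\|=O(g^{-3}).\tag{3.3}$$

In the second form of (2.11) we may thus replace $J_g$ by $e^{-gu}$ and $u^2J_\gamma$ by $P_\gamma$, and integrate $P_\gamma$ over all real $u$. The total error in (2.13) is $O(g^{-2})$.

The remaining integrals are elementary. The first two are

$$2\int_0^1(u-1)\cos ku\,du=\frac{2(\cos k-1)}{k^2},\qquad2\int_0^\infty e^{-gu}\cos ku\,du=\frac{2g}{g^2+k^2}.$$

The Gaussian integral is an exact derivative in $\gamma$,

$$\int_{-\infty}^\infty P_\gamma\,e^{iku}\,du=\frac{e^{ik-k^2/\gamma}}{\gamma^2}\Big(1-\frac{2ik}\gamma+\frac{ik^3}{\gamma^2}\Big)=\frac{\partial}{\partial\gamma}\left[\frac{e^{ik-k^2/\gamma}}{k^2}\Big(1+\frac{ik^3}{\gamma^2}\Big)\right].\tag{3.4}$$

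Its boundary value at $\gamma=\infty$ cancels the undamped term $2\cos k/k^2$. With $\kappa=k/g=r/\pi\lambda^2$ we find, uniformly in $r$,

$$X_2=1+\frac2{k^2}\operatorname{Re}\Big[e^{ik-k\kappa}(1+ik\kappa^2)-1\Big]+\frac{2}{g\,(1+\kappa^2)}+O(g^{-2}).\tag{3.5}$$

### C. The formula of Guhr and Müller-Groeling

Let $\rho=\sqrt{1+8i\kappa}$, with principal roots throughout. Since $2i\kappa+1+\rho=(1+\rho)(3+\rho)/4$, the final formula of Sec. III C of Ref. 1 reads

$$X_2^{\rm GM}=1+\frac2{k^2}\operatorname{Re}\Big[C\big(e^{ikA}-ikA-1\big)\Big],\qquad A=\frac{(3+\rho)^3}{32(1+\rho)},\quad C=\frac{32(1+\rho)^3}{(3+\rho)^4\sqrt\rho}.\tag{3.6}$$

The origin of $\rho$ is visible in our representation: the exponent $iku-gq(u)$ is stationary at $\sqrt u=(3+\rho)/4$, where it equals $ikA$. For the proof, however, it suffices to compare (3.6) with (3.5).

Expand at $\kappa=0$ using $\rho=1+4i\kappa+8\kappa^2+O(\kappa^3)$. Since $A=O(1+\kappa)$ and $C=O(1)$, the resulting estimates hold for all $\kappa>0$:

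$$A=1+i\kappa+O(\kappa^2)=1+i\kappa+\kappa^2+O(\kappa^3),\qquad C=1+O(\kappa^2).\tag{3.7}$$

Moreover, $32A=\rho^2+8\rho+19+8/(1+\rho)$, so that

$$\operatorname{Im}A=\frac\kappa4+\frac{\operatorname{Im}\rho}4\Big(1-\frac1{|1+\rho|^2}\Big)\ge\frac\kappa4 .\tag{3.8}$$

Both $ikA$ and $ik-k\kappa$ thus have real part at most $-k\kappa/4$. Taylor's formula along the segment between them gives

$$e^{ikA}-e^{ik-k\kappa}(1+ik\kappa^2)=O\big(\kappa^2(k\kappa+k^2\kappa^2)\,e^{-k\kappa/4}\big)=O(\kappa^2).\tag{3.9}$$

By (3.7)–(3.9), the bracket in (3.5) equals $C(e^{ikA}-1)+O(\kappa^2)$. After division by $k^2$ this error is $O(g^{-2})$.

The only remaining term of (3.6) is $(2/g)\operatorname{Im}(AC)/\kappa$, which takes the place of the Lorentzian in (3.5). Their difference is $2/g$ times

$$\Phi(\kappa)=\frac1{1+\kappa^2}-\frac1\kappa\operatorname{Im}\frac{(1+\rho)^2}{(3+\rho)\sqrt\rho}.\tag{3.10}$$

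This proves the main result. *For the ensemble of Sec. II A, uniformly in $\lambda\ge1$ and $r>0$,*

$$\boxed{\,X_2(r,\lambda)=X_2^{\rm GM}(r,\lambda)+\frac1{\pi^2\lambda^2}\,\Phi\Big(\frac r{\pi\lambda^2}\Big)+O(\lambda^{-4}).\,}\tag{3.11}$$

The function $\Phi$ is bounded. The expansion $AC=1+i\kappa+\kappa^2+i\kappa^3+O(\kappa^4)$ gives $\Phi=-2\kappa^2+O(\kappa^4)$. Consequently, for all $r>0$ and $\lambda\ge1$,

$$X_2-X_2^{\rm GM}=O\big(\min\{\lambda^{-2},\ \lambda^{-4}+r^2\lambda^{-6}\}\big).\tag{3.12}$$

The term $r^2\lambda^{-6}$ cannot be improved. At fixed small $\kappa>0$, the quantity $\lambda^2(X_2-X_2^{\rm GM})$ tends to $\Phi(\kappa)/\pi^2\ne0$.

## IV. Local Level Density

The finite-$N$ expansion of Ref. 1 follows from (2.3) alone. Fix distinct $a_n$ and any $\lambda>0$, which now plays the role of $\alpha$. Let $R_{1m}(x)=\langle\delta(x-H)_{mm}\rangle$, and let $c_l^{(n)}$ be the $l$-th elementary symmetric polynomial in the numbers $1/(a_j-a_n)$, $j\ne n$.

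Take $F=1$ in (2.3), expand the product, and use $\partial_{a_m}\operatorname{tr}e^{itH}=it\,(e^{itH})_{mm}$. This gives

$$\langle(e^{itH})_{mm}\rangle=e^{-\sigma t^2/2}\Big[e^{ita_m}+\partial_{a_m}\sum_{n=1}^N\sum_{l=1}^{N-1}(-\sigma)^l(it)^{l-1}c_l^{(n)}e^{ita_n}\Big].$$

Fourier inversion turns $it$ into $-\partial_x$ and so produces the Hermite polynomials $\mathrm H_l$:

$$R_{1m}(x)=\frac{e^{-(x-a_m)^2/\lambda^2}}{\sqrt\pi\,\lambda}+\frac{\partial_{a_m}}{\sqrt\pi}\sum_{n=1}^N\sum_{l=1}^{N-1}\Big(-\frac\lambda2\Big)^lc_l^{(n)}\,e^{-(x-a_n)^2/\lambda^2}\,\mathrm H_{l-1}\Big(\frac{x-a_n}\lambda\Big).\tag{4.1}$$

The double sum coincides with the terms $l\ge1$ of Ref. 1. The first term is the Gaussian found there for weak coupling, and it replaces their $\delta$ function and $l=0$ term.

## V. Summary and Discussion

We have derived the large-$\lambda$ two-point function, as the weak limit (2.2), directly from the matrix ensemble. The argument consists of a Gaussian shift, one residue and the two estimates (3.3). In the original variables, (3.5) reads

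$$X_2=1+\frac1{2\pi^2r^2}\left[e^{-2r^2/\lambda^2}\Big(\cos2\pi r-\frac{2r^3}{\pi\lambda^4}\sin2\pi r\Big)-1\right]+\frac{\lambda^2}{\pi^2\lambda^4+r^2}+O(\lambda^{-4}).$$

The two energy scales come from the two peaks of $J_g$. The peak at $u=1$ damps the oscillations at $r\sim\lambda$, as found in Ref. 1. The peak at $u=0$ gives the Lorentzian of width $\pi\lambda^2$ found in Refs. 4 and 5. Only this smooth contribution needs correcting in (3.6) at the present accuracy.

Dropping the sine term costs $O(\lambda^{-3})$ and gives the form of the expansion in Ref. 4, with a smaller remainder. At fixed $r$, the leading correction to the GUE result is $2\sin^2(\pi r)/\pi^2\lambda^2$. This agrees with (3.6), although the factor 2 is missing from the short-distance formula printed in the preprint of Ref. 1.
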